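# A Sharp Spillover Threshold for Computable Drainability Guardrails in Multi-Pool GPU Cloud Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg pricing model of Yan, Yorulmaz, Zhou, and Başar, one inequality decides whether a GPU pool with fixed price and capacity can drain its backlog. An explicit step-size condition then gives global convergence. We determine how far these guarantees extend to several pools. Each tenant still responds to the price and delay of one pool, but each unit it submits may place up to $\beta$ units of background work on a second pool. For the deterministic fluid model with fixed prices and capacities, under the same step-size condition, the limit is exactly $\beta=1$. For $\beta\le1$, we give a computable guardrail that is necessary and sufficient for drainability and implies that every trajectory converges. For every $\beta>1$, we construct a single platform, of size depending on $\beta$, in which only one price varies. Throughout an interval of prices it has a unique operating point, which satisfies the guardrail and attracts every bounded trajectory. At each price of an explicit rational sequence, the platform either converges globally or diverges linearly from an open set of states, and no algorithm can tell which.

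## I. Introduction

A GPU platform that posts prices cannot choose its workload directly. Tenants decide how much to submit, and some continue submitting however long the queue becomes. Yan et al. [1] show that, for one pool, this residual demand is the only obstacle to draining. Their drainability guardrail compares it with service capacity. Together with a step-size condition, the guardrail gives global convergence to a unique operating point. Because it is easy to evaluate, it can also be used to shield a learning controller.

A job often creates work in more than one pool. An interactive request may trigger indexing, evaluation, or training work that the tenant does not wait for. Congestion in the second pool then does nothing to discourage the request. This background load is endogenous, since it depends on congestion in the first pool.

We ask whether an exact computable guardrail survives such coupling. We keep the utility, myopic response, delay proxy, and step-size condition of [1]. There is no scheduling or routing decision, and every arrival rate is non-increasing in every backlog. The answer depends on the largest ratio $\beta$ of background work to submitted work.

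**Related Work.** Stability is undecidable for constrained random walks and for queues under certain priority policies [2], [3]. It is also undecidable for the Skorokhod problem when the dimension and initial state are part of the input [4]. Blondel et al. [5] treat convergence from all initial states for saturated linear systems, using Hooper's mortality theorem [6]. Recent results cover signed ReLU Hawkes processes [7] and polynomial vector fields [8], [9]. These constructions can draw on scheduling rules or interactions of both signs, and neither is available here. Smale [10] showed that one-signed competition permits arbitrary dynamics, but with freely chosen nonlinearities. To our knowledge, no earlier result locates the coupling strength at which decidability is lost in a congestion model.

We borrow the recursive calls of [6], the stack encoding of [11], and the idea from [5] of annihilating states that encode no configuration. The contraction used for $\beta<1$ is in the spirit of [12].

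**Contributions.** The following results hold for fixed prices and capacities under the step-size condition of [1].

- For $\beta\le1$, we give an exact computable guardrail and prove convergence of all trajectories under it. For $\beta<1$, the operating point is then unique (Theorem 1).
- For every $\beta>1$, we construct one platform on which drainability and global convergence are undecidable as functions of one price. This happens although the operating point is always unique, attracts a neighborhood, and satisfies the guardrail (Theorem 2).
- On that platform, raising the price destroys drainability infinitely often, and transient backlog at drainable prices has no computable bound (Corollary 1).

## II. Model and Problem Formulation

### A. Demand Response and Background Work

There are finitely many pools and tenant types. Pool $i$ has backlog $Q_i\ge0$, price $P_i>0$, and capacity $S_i$. Its service rate is $c_i:=S_i\mu$, and its delay proxy is $D_i:=Q_i/(c_i+\epsilon)$, where $\mu,\epsilon>0$.

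Type $k$ has density $\rho_k>0$, utility weight $w_k>0$, delay sensitivity $\delta_k\ge0$, and a home pool $i(k)$. The densities sum to one. As in [1], the type maximizes $w_k\log(1+\lambda)-(P_{i(k)}+\delta_kD_{i(k)})\lambda$ over $\lambda\ge0$, which gives

$$\lambda_k=\Big[\frac{w_k}{P_{i(k)}+\delta_kD_{i(k)}}-1\Big]_+ .$$

Each submitted unit brings one unit of work to $i(k)$. It may also bring $\beta_k\in[0,\beta]$ units to one other pool $j(k)$. We call $\beta$ the *spillover bound*. The home and background loads are

$$\Lambda_i(Q_i):=\sum_{i(k)=i}\rho_k\lambda_k,\qquad Y_j(Q):=\sum_{j(k)=j}\beta_k\rho_k\lambda_k .$$

The residual floor $\Lambda_{0,i}$ is the part of $\Lambda_i$ due to types with $\delta_k=0$. Let $Q_i^{\rm drop}$ be the least backlog at which all other types with home $i$ are inactive. Then $\Lambda_i$ decreases strictly on $[0,Q_i^{\rm drop}]$, and all rates of types with home $i$ are constant afterwards.

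### B. Fixed-Pair Recursion and Drainability

For fixed vectors $(P,S)$ and epoch length $\Delta$, the backlog evolves by

$$Q_i^+=F_i(Q):=\big[Q_i+\Delta\big(\Lambda_i(Q_i)+Y_i(Q)-c_i\big)\big]_+ . \tag{1}$$

An *operating point* is a fixed point of $F$. Equivalently, for every $i$,

$$\Lambda_i(Q_i)+Y_i(Q)\le c_i,\quad\text{with equality if }Q_i>0. \tag{2}$$

We impose the explicit step-size condition of [1] at each pool.

**Assumption 1.** For every $i$, $\Delta L_i\le1$, where

$$L_i:=\frac{1}{(c_i+\epsilon)P_i^2}\sum_{i(k)=i}\rho_kw_k\delta_k .$$

**Definition 1 (Drainability).** The pair $(P,S)$ is *drainable* if there is a bounded set that every trajectory of (1) eventually enters and never leaves.

For one pool, Lemma 2 and Proposition 3 of [1] show that this is equivalent to $\Lambda_0<S\mu$.

## III. An Exact Guardrail for Spillover at Most One

The natural extension of that inequality charges each pool for its equilibrium background load.

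**Definition 2 (Multi-pool guardrail).** The pair $(P,S)$ satisfies the guardrail if an operating point exists and every operating point $Q$ has

$$\varepsilon_i(Q):=c_i-\Lambda_{0,i}-Y_i(Q)>0\quad\text{for all }i .$$

The map $F$ need not preserve order, so the convergence proof of [1] does not apply. We use distances instead.

**Lemma 1.** Let $\beta\le1$ and let Assumption 1 hold. With $d=Q'-Q$, we have $\|F(Q')-F(Q)\|_1\le\|d\|_1$. If equality holds and $d_j\ne0$, then $F_j(Q')-F_j(Q)$ is nonzero and has the sign of $d_j$.

*Proof.* Taking secant slopes type by type, write

$$\Lambda_i(Q_i')-\Lambda_i(Q_i)=-\gamma_id_i,\qquad Y_j(Q')-Y_j(Q)=-\sum_i\gamma_{ji}d_i,$$

with slopes set to zero when $d_i=0$. All slopes are nonnegative, and $\sum_j\gamma_{ji}\le\beta\gamma_i$. If $L_i>0$, the slope of $\Lambda_i$ has magnitude strictly below $L_i$ at positive backlog. Hence $\Delta\gamma_i<1$ in all cases.

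Before projection, the two images differ by $Ad$, where $A_{ii}=1-\Delta\gamma_i>0$ and $A_{ji}=-\Delta\gamma_{ji}$ for $j\neq i$. Every column of $A$ has absolute sum at most one. The projection is non-decreasing and $1$-Lipschitz, which gives the inequality. Equality forces $|F_j(Q')-F_j(Q)|=|(Ad)_j|=\sum_i|A_{ji}d_i|$ for each $j$. The sign is then that of $A_{jj}d_j$. ∎

The equality case excludes persistent oscillation, even at $\beta=1$.

**Proposition 1.** Under the conditions of Lemma 1, every bounded trajectory converges to an operating point.

*Proof.* The $\ell^1$ norms of successive increments decrease to some $a\ge0$. Let $\bar Q$ be a limit point. Its trajectory is bounded, and by continuity all its increments have norm $a$. By Lemma 1, once a coordinate of the increment is nonzero, it keeps its sign. Thus every coordinate of this trajectory is monotone and converges, so $a=0$. Therefore $\bar Q$ is fixed. The distance from the original trajectory to $\bar Q$ is non-increasing, and so tends to zero. ∎

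For a vector $y$ of background loads, let $q_i(y)$ be the point of $[0,Q_i^{\rm drop}]$ at which $\Lambda_i$ equals the projection of $c_i-y_i$ onto $[\Lambda_{0,i},\Lambda_i(0)]$.

**Theorem 1 (Exact guardrail).** Let $\beta\le1$ and let Assumption 1 hold.

(a) The pair $(P,S)$ is drainable if and only if it satisfies the guardrail. In that case every trajectory converges to an operating point.

(b) For rational data, the guardrail is decidable.

(c) If $\beta<1$, the map $y\mapsto Y(q(y))$ is a $\beta$-contraction in $\ell^1$. With $y^*$ its fixed point, the guardrail is equivalent to

$$\Lambda_{0,i}+y_i^*<S_i\mu\quad\text{for all }i, \tag{3}$$

and then $q(y^*)$ is the only operating point.

*Proof.* (a) Suppose the pair is drainable. Operating points exist by Proposition 1 and form a bounded set. At each of them, (2) gives $\varepsilon_i\ge\Lambda_i(Q_i)-\Lambda_{0,i}\ge0$. If $\varepsilon_i=0$, then $Q_i\ge Q_i^{\rm drop}$ and (2) is tight at $i$. Increasing $Q_i$ would give an unbounded ray of operating points. Hence the guardrail holds.

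Conversely, suppose the guardrail holds. Since a fixed point exists, Lemma 1 makes every trajectory bounded, and hence convergent. By (2) and $\varepsilon_i>0$, every limit satisfies $Q_i\le Q_i^{\rm drop}$. This proves drainability.

(b) Definition 2 is a first-order statement about a semialgebraic map. The first-order theory of the real field is decidable [13].

(c) Types with the same home move in the same direction, so

$$\|Y(q(y))-Y(q(y'))\|_1\le\beta\sum_i|\Lambda_i(q_i(y))-\Lambda_i(q_i(y'))|\le\beta\|y-y'\|_1 .$$

By (2), every operating point satisfies $\min\{Q,Q^{\rm drop}\}=q(Y(Q))$, and therefore $Y(Q)=y^*$. Thus the guardrail implies (3). If (3) holds, then $q(y^*)$ satisfies (2). Every operating point then has positive slack, lies below $Q^{\rm drop}$, and equals $q(y^*)$. ∎

## IV. Logic from Tenant Responses

From now on $\beta>1$, and by decreasing it we may assume it is rational. We take $0<\Delta\le1/2$, and $\|\cdot\|$ denotes the maximum norm. Time is measured as $\tau=t\Delta$. Rounding a time to an epoch costs at most $1/2$ and is absorbed into constants.

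This section builds logic gates from pools. Section V uses them to make a circulating backlog run a machine. Section VI adds a latch that eliminates all bounded behavior other than convergence.

### A. Normalized Networks

Let $\phi(x):=[(1-x)/(1+x)]_+$ and $\psi(x):=x+\Delta\phi(x)$. On $[0,1]$, $\phi$ is its own inverse and has slope in $[-2,-1/2]$. Hence $\psi$ is non-decreasing and $\psi(x)\le\max\{x,1\}$. We design networks of the form

$$x_i^+=\Big[x_i+\Delta\Big(u_i+\sum_{j\ne i}a_{ij}u_j-\bar c_i\Big)\Big]_+,\qquad u_i=\phi(x_i/\vartheta_i), \tag{4}$$

with rational $a_{ij}\ge0$, $\bar c_i>0$, and $\vartheta_i\ge1$. Unless stated otherwise, $\vartheta_i=1$.

Pool $0$ is an exception. It has no background load, $\bar c_0=1$, and constant output $u_0=2/P-1\in[0,1/2]$, where $P\in[4/3,2]$ is the free price.

**Lemma 2.** Suppose there are rational *masses* $m_i>0$ with

$$\sum_im_ia_{ij}\le\beta m_j\quad\text{for all }j. \tag{5}$$

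Then (4) is, after rescaling each coordinate, the recursion of a platform with spillover bound $\beta$ that satisfies Assumption 1. Pool $0$ has price $P$. All other data are rational and independent of $P$ and $\Delta$.

*Proof.* Scale the masses to sum to one. Set $\mu=\epsilon=1$, $Q_i=m_ix_i$, and $c_i=m_i\bar c_i$. Give pool $j$ tenants of total density $m_j$ with $w=2$. At pool $0$ take $\delta=0$. At every other pool take $P_j=1$ and $\delta=(c_j+\epsilon)/(m_j\vartheta_j)$. Each tenant of pool $j$ then submits at rate $u_j$, and $L_j\le2$.

For each $i$ with $a_{ij}>0$, let a density $m_ia_{ij}/\beta$ of these tenants send $\beta$ units to pool $i$. The rest send nothing. Condition (5) makes this possible. ∎

For example, take two pools with $a_{12}=a_{21}=\beta$ and $\bar c_1=\bar c_2=1/2$. The only operating point has $u_1=u_2=1/(2+2\beta)$, so the guardrail holds. Yet from $x=(1/3,1)$ the second backlog grows at rate $(\beta-1)/2$. Thus Definition 2 fails as soon as $\beta>1$. We will show that no computable condition can replace it.

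### B. Gates and Amplification

Fix a rational $g$ with $1<g<\min\{\beta,2\}$, and put $\eta:=(g-1)/(4g)$. A *gate* with input set $\mathcal I$ is a pool obeying

$$x^+=[\psi(x)-\Delta\sigma]_+,\qquad \sigma:=\tfrac12+g\sum_{j\in\mathcal I}(1-u_j).$$

This has the form (4). We call $\sigma\ge1/2$ the *headroom* and $g$ the *gain*. Two gates in Section VI will use other gains. A gate with one input is an *inverter*.

**Lemma 3.** A gate of any gain enters $[0,1]$ in finite time and stays there. If $x(0)\le1$ and $1/2\le\underline\sigma\le\sigma\le\bar\sigma$ on $[0,\tau)$, then

$$\min\{1,\underline\sigma\}-2e^{-\tau/2}\le u(\tau)\le\min\{1,\bar\sigma\}+2e^{-\tau/2}.$$

If also $\underline\sigma>1$ and $\tau\ge1/(\underline\sigma-1)$, then $u(\tau)=1$. If $\sigma\to\sigma_\infty$, then $x\to\phi(\sigma_\infty)$.

*Proof.* Above $1$ the backlog falls at rate at least $1/2$, and $\psi$ maps $[0,1]$ into itself. For constant $\sigma$, the update contracts $[0,1]$ by the factor $1-\Delta/2$. Its fixed point is $\phi(\sigma)$, where the output is $\min\{1,\sigma\}$. The update is monotone in $x$ and in $\sigma$, so comparison gives the bounds and the limit. If $\underline\sigma>1$, the backlog falls at rate at least $\underline\sigma-1$ until it is zero. ∎

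Call a pool *high* if $u=1$, and *low* if $u\le1/2+\eta$. A low input gives $\sigma\ge1+(g-1)/4$. Hence there is a time $\tau_0$, depending only on $g$, such that a gate in $[0,1]$ obeys these rules on any interval:

- **(G1)** If some input stays low, the gate is high after time $\tau_0$.
- **(G2)** If all inputs stay high, or more generally if $\sigma\le(1+\eta)/2$, the gate is low after time $\tau_0$.

In both cases, a gate that already has the stated value keeps it. Rule (G1) also holds for larger gains, and (G2) for all gains.

A *chain* is a path of an even number $N$ of inverters. It reproduces its input value after time $N\tau_0$. Suppose its last inverter has mass $\bar m$. Condition (5) allows the mass to be multiplied by $g/\beta$ at each step backward, so the pool driving the chain needs only mass $\bar m(g/\beta)^N$. Thus a pool of any positive mass can drive any load through a long enough chain. This is why every $\beta>1$ suffices.

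## V. A Ring of Pools Controlled by One Price

### A. A Machine That Tolerates Arbitrary Initial States

Fix a two-stack machine $\mathcal U$ for which

$$H:=\{e\ge2:\ \mathcal U\text{ halts on input }1^e\}$$

is undecidable. It changes each stack height by at most one per step, and it never pushes or pops the bottom marker $\#$.

Drainability concerns all initial states, so we need a machine whose halting does not depend on its initial configuration. Our machine has finitely many stacks, each holding a finite or infinite word. At each step it reads the top symbols and an external bit, the *tick*. It then halts or replaces each top symbol by a word of length at most two. It also halts if a stack is empty. Its control state is the top symbol of one stack. An *$e$-run* is a run in which ticks occur with period $e$ and arbitrary phase.

The next lemma adapts Hooper's recursion [6] so that the input enters only through this period.

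**Lemma 4.** There is one machine $\mathcal M$ with the following properties. If $e\in H$, all $e$-runs from all configurations halt within a number of steps that depends only on $e$. If $e\notin H$, every $e$-run from a certain configuration with one symbol on each stack is infinite.

*Proof.* The machine has two work stacks, a return stack, and two token stacks $\mathsf A,\mathsf B$. Let $|\mathsf A|$ be the number of consecutive tokens on top of $\mathsf A$. To *trim* is to pop each work stack whose top is not $\#$. To repeat a push or a trim $e$ times, the machine waits for a tick and repeats it once per step until the next tick.

The instruction Call$(\mathsf A,\mathsf B)$ has *budget* $|\mathsf A|$. It does nothing if the budget is zero. Otherwise it invokes this procedure:

1. Pop a token from $\mathsf A$. Push $\#$ on $\mathsf B$ and on both work stacks. Push $1^e$ on the first work stack, and initialize the state of $\mathcal U$.
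2. While $|\mathsf A|>0$: move a token to $\mathsf B$; perform one step of $\mathcal U$, halting if it halts; Call$(\mathsf B,\mathsf A)$.
3. While $|\mathsf B|>0$: move a token to $\mathsf A$; trim; Call$(\mathsf B,\mathsf A)$.
4. Trim $e$ times. Pop $\mathsf B$ and both work stacks once. Push a token on $\mathsf A$ and return.

The return stack stores the call site and the caller's state of $\mathcal U$. A return to line 2 or 3 exchanges the roles of the token stacks. Unexpected symbols cause a halt. The main loop repeatedly pushes a token on $\mathsf A$ and executes Call$(\mathsf A,\mathsf B)$.

A call with finite budget $n$ makes only calls with smaller budgets. It puts at most $e+n-1$ symbols above each work marker and trims $e+n-1$ times. By induction, it either halts or returns with all stacks restored, in time bounded in terms of $n$ and $e$. If $e\notin H$ and the main loop starts with only bottom markers, no call halts. This gives the infinite run.

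Now suppose $\mathcal U$ halts at its $N$th step. A call with budget greater than $N$, possibly infinite, halts in bounded time, since it only needs nested calls with budget below $N$. Thus every call executed from its beginning takes bounded time.

It remains to consider *inherited* invocations, meaning those whose calls were not executed in full during the run. Line 2 raises $|\mathsf B|$ before each call, so it completes at most $N+1$ full iterations. The same holds for the main loop. Line 3 lowers $|\mathsf B|$ before each call and halts if the result exceeds $N$, so it completes at most $N+2$. Hence the main loop halts in bounded time, and an inherited invocation halts or returns in bounded time.

An inherited invocation resumed with $|\mathsf B|=n$ can only return with $|\mathsf A|\ge n+1$. If its caller is another invocation, that one resumes with $|\mathsf B|\ge n+1$. Once $n\ge N+2$, the next call halts. So the number of inherited invocations that are visited is bounded too. ∎

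### B. A Homogeneous Piecewise Linear Map

Let $\mathcal M$ have $r$ stacks over $\{0,\dots,k-1\}$, with $k\ge2$, and put $b:=2k+1$. For a symbol $d$, let $\iota_d(y):=(2d+1+y)/b$. For a word $W=d_1\cdots d_n$, written top first, let $\iota_W:=\iota_{d_1}\circ\dots\circ\iota_{d_n}$.

The intervals $\iota_d[0,1]$ are disjoint subsets of $[1/b,1-1/b]$. Thus each $y\in[0,1]$ encodes a longest word, possibly infinite, whose finite prefixes $W$ all satisfy $y\in\iota_W[0,1]$. Applying $\iota_d$ pushes $d$ on this word.

We use a clock coordinate $z$ and stack coordinates $y_1,\dots,y_r$. Each reading of the machine defines a box called a *cell*, and a smaller box called its *core*. Their factors are as follows.

| Reading | Cell factor | Core factor |
|---|---|---|
| no tick | $z\in[0,1/4]$ | $z\in[0,1/6]$ |
| tick | $z\in[1/3,1]$ | $z\in[2/5,1]$ |
| symbol $d$ on stack $j$ | $y_j\in\iota_d[0,1]$ | $y_j\in\iota_d[1/b,1-1/b]$ |

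Let $\pi\in[0,1/3]$ be a parameter. For a non-halting cell $\mathcal C$, define $\Psi_{\mathcal C}$ by the following rules, with values clipped to $[0,1]$. It sends $z$ to $\pi$ at a tick and to $4\max\{z,\pi\}$ otherwise. It sends $y_j$ to $\iota_W(\iota_d^{-1}y_j)$ when the machine replaces $d$ by $W$ on stack $j$. With maxima taken coordinatewise over non-halting cells, put

$$\Psi:=\max_{\mathcal C}\big[\Psi_{\mathcal C}-b^2\operatorname{dist}(\cdot,\mathcal C)\big]_+,\qquad \chi:=\max_{\mathcal C}\big[1-b^2\operatorname{dist}(\cdot,\operatorname{core}\mathcal C)\big]_+ .$$

Distinct cells are at distance at least $b^{-2}$, so $\Psi=\Psi_{\mathcal C}$ on $\mathcal C$. On the unit cube, $\chi$ equals one on non-halting cores and vanishes outside non-halting cells.

For nonzero $\xi\in\mathbb R_+^{r+3}$, let $(\ell,z,y)$ be the last $r+2$ coordinates of $\xi/\|\xi\|$. With $\Gamma:=2b+1$, define $\Phi(0)=0$ and

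$$\ell^+:=\min\big\{1,[4\min\{\ell,\chi(z,y)\}-2]_+\big\},$$

$$\Phi(\xi):=\Gamma\|\xi\|\,\min\big\{2\ell,\ (1,\ell^+,\Psi(z,y))\big\},$$

where the last minimum is coordinatewise. If $\ell^+>0$, then $\ell>1/2$, the point $(z,y)$ lies in a non-halting cell, and

$$\Phi(\xi)=\Gamma\|\xi\|\,(1,\ell^+,\Psi(z,y)). \tag{6}$$

Moving $\|\xi\|$ inside the maxima and minima expresses $\Phi$ through $\xi$ and $\pi\|\xi\|$, using only rational linear combinations, maxima, and minima. In particular, $\Phi$ is Lipschitz uniformly in $\pi$. Write $\pi_e:=2\cdot4^{-e}$.

**Lemma 5.** Let $E>0$, and let nonnegative vectors $\xi_n$ satisfy $\|\xi_{n+1}-\Phi(\xi_n)\|\le E$.

(a) If $\|\xi_n\|>(2\Gamma+1)E$ for all $n$, then $\|\xi_n\|\to\infty$.

(b) If $\pi=\pi_e$ with $e\in H$, the sequence is bounded.

(c) If $\pi=\pi_e$ with $e\notin H$, there is a unit vector $V$ with the following property. If $\|\xi_0-sV\|\le E$ and $s$ is large in terms of $e$ and $E$, then $\|\Phi(\xi_n)\|=\Gamma\|\xi_n\|$ for all $n$. This also holds for finite sequences.

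*Proof.* (a) If $\ell^+=0$ at $\xi_n$, the second coordinate of $\xi_{n+1}$ is at most $E$. Then $\|\xi_{n+2}\|\le(2\Gamma+1)E$, which is excluded. So (6) always applies, and $\|\xi_{n+1}\|\ge2b\|\xi_n\|$.

(b) Suppose $\Phi^{n+2}(\xi)\ne0$. Then $\ell^+>0$ at $\xi,\dots,\Phi^n(\xi)$, so by (6) the encoded words perform $n+1$ steps of $\mathcal M$. Since $4^{e-1}\pi_e=1/2$, the first tick occurs within $e$ steps, and later ticks have period $e$. This is an $e$-run, so Lemma 4 bounds $n$. Hence some iterate of $\Phi$ vanishes identically. As $\Phi$ is Lipschitz, the perturbed sequence is bounded.

(c) Let $\bar z_n$ be the exact clock started at $\pi_e$. Let $W_{j,n}$ be the stack words in the corresponding infinite run of Lemma 4. Their lengths lie between $1$ and $n+1$. Take

$$V:=\big(1,1,\pi_e,(\iota_{W_{j,0}}(1/2))_j\big).$$

An error of size $E$ in $\xi_n$ changes its normalized coordinates by at most $\alpha_n:=2E/\|\xi_n\|$. We show inductively that $\alpha_n\le(2b)^{-n}\alpha_0$, that $\ell_n\ge1-\alpha_n$, that $|z_n-\bar z_n|\le4^e\alpha_0$, and that $y_{j,n}=\iota_{W_{j,n}}(t_{j,n})$ with

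$$|t_{j,n}-\tfrac12|\le\sum_{n'\le n}b^{n'+1}\alpha_{n'}\le2b\alpha_0 .$$

For large $s$, these bounds give $\ell_n\ge3/4$ and put $(z_n,y_n)$ in the core of the correct cell. Hence (6) holds with $\ell^+=1$, and the norm grows by a factor of at least $2b$.

The map $\Psi$ leaves each $t_{j,n}$ unchanged, and the next error changes it by at most $b^{n+2}\alpha_{n+1}$. The clock error is multiplied by at most four per step, gains at most $\alpha_0$, and is reset at each tick. This completes the induction. ∎

### C. Realizing the Map by Circulating Backlog

For a nonnegative vector $\xi$, let $I_\xi(\tau):=\{a:\xi_a>\tau\}$. A *layer* is a map whose components have the form

$$\int_0^{\|\xi\|}h\big(I_\xi(\tau)\big)\,d\tau,$$

with $h$ a nonnegative function on nonempty sets. Layers are Lipschitz and vanish at zero. Their components include $\xi_a$, $[\xi_a-\xi_{a'}]_+$, $\|\xi\|$, and nonnegative combinations of these.

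Store each signed quantity as a difference of two nonnegative coordinates. Layers can then form linear combinations and positive parts, and hence maxima and minima. It follows that

$$\Phi=f_{M-1}\circ\dots\circ f_0,\qquad f_0(\xi)=(\xi,\pi\|\xi\|),$$

where $M\ge3$ and the layers $f_1,\dots,f_{M-1}$ have rational weights independent of $\pi$.

Create $M$ *banks* of *storage pools*, indexed modulo $M$. Bank $i$ has one pool for each input of $f_i$. A storage pool is *empty* if $x=0$ and *congested* if $x\ge1$. It is then high or low, respectively.

For each nonempty subset $I$ of bank $i$, the *test* $(i,I)$ requires the pools of $I$ to be congested. It requires the rest of bank $i$, and all banks other than $i$ and $i+1$, to be empty.

To implement the tests, attach a chain to each storage pool, followed by one extra inverter. The chain signals emptiness, and the extra inverter signals congestion. Each test has a gate that reads its required signals and a common *enable* input. In this section the enable input is held high. The test gate is followed by an inverter with output $u$, and we set $v_{i,I}:=2u-1$.

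Let $a$ be a pool of bank $i+1$, and let $h_a$ be the weight of its component of $f_i$. Its recursion is

$$x_a^+=[\psi(x_a)+\Delta\nu_ad_a]_+,\qquad d_a:=-1+\sum_I(1+h_a(I))\,v_{i,I}. \tag{7}$$

Here $\nu_a=2$, except at the pool that receives $\pi\|\xi\|$. There $h_a\equiv\pi$, and we set

$$\nu_a:=2-u_0,\qquad \pi:=\frac{u_0}{2-u_0}=\frac{2-P}{3P-2}.$$

For that pool, $\nu_ad_a=u_0-2+2\sum_Iv_{0,I}$. Thus (7) has the form (4), with coefficients independent of $P$. The value $\pi_e$ corresponds to the price

$$P^{(e)}:=2-\frac{8}{4^e+6}.$$

Give each storage pool mass one. Give pool $0$ and the inverters producing $v_{i,I}$ twice the mass required by (5); the spare half is used in Section VI. Working backward, give the test gates, extra inverters, and chain ends the masses required by (5). Finally, make the chains long enough to be driven by mass one.

Write $X_a:=x_a/\nu_a$, and let $X^i$ be the contents of bank $i$. Below, all gates start in $[0,1]$, which by Lemma 3 only discards an initial interval. Constants $C$ and $O(1)$ do not depend on $\Delta$, $P$, or the state.

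A test is *refuted* on an interval if one fixed pool stays congested while required to be empty, or stays empty while required to be congested. By (G1), (G2), and Lemma 3, for $0\le\tau\le T$,

$$\begin{aligned}&|v_{i,I}(\tau)-1|\le Ce^{-\tau/2}&&\text{if the test holds on }[0,T],\\&|v_{i,I}(\tau)|\le Ce^{-\tau/2}&&\text{if it is refuted on }[0,T],\\&v_{i,I}(\tau)\ge-4e^{-\tau/2}&&\text{always.}\end{aligned} \tag{8}$$

A storage pool's own tenants have a bounded effect. If $Z^+=[Z+\Delta d_a]_+$ and $Z(0)=X_a(0)$, then

$$\nu_aZ\le x_a\le\nu_aZ+1. \tag{9}$$

The lower bound follows by monotonicity. For the upper bound, $\psi(x_a)\le\nu_aZ+1$ is preserved by induction, because $\psi(x)\le\max\{x,1\}$.

Changing $d_a$ changes $Z$ by at most $\Delta$ times the sum of the absolute changes. Thus (8) and (9) give two estimates.

- **(E1)** Storage contents move at speed at most $C$, and $X_a(\tau)\ge X_a(0)-\tau-C$.
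- **(E2)** Suppose all tests feeding $a$ are refuted on $[0,T]$. Then on that interval $X_a(\tau)\le[X_a(0)-\tau]_++C$, and $X_a(\tau)=0$ once $\tau\ge X_a(0)+C$.

For the last claim, note that $\nu_a\ge3/2$. After a constant time $d_a\le-5/6$, so $X_a$ falls at rate at least $1/6$ until it is zero.

These estimates show that each bank passes the correct values to the next.

**Lemma 6.** There is a constant $C_0$, and for each $c\ge0$ a constant $K(c)$, with the following property. Suppose all banks other than $i,i+1$ have norm at most $c$ at time $0$, and $R:=\|X^i(0)\|\ge K(c)$. Then at some $T>0$ with $|T-R|\le K(c)$, all banks other than $i+1$ have norm at most $C_0$, and

$$\|X^{i+1}(T)-X^{i+1}(0)-f_i(X^i(0))\|\le K(c).$$

*Proof.* By (E1), a largest pool of bank $i$ stays congested until a time $T=R-O(1)$. It refutes every test $(j,I)$ with $j\ne i-1,i$. By (E2), all banks other than $i,i+1$ are empty from time $c+O(1)$ until $T$. Up to time $c+O(1)$, contents change by $O(c+1)$. Restarting at that time and using the Lipschitz property of $f_i$, it suffices to treat $c=0$.

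Put $\xi=X^i(0)$. Since $M\ge3$, bank $i-1$ is empty after time $O(1)$, which refutes all tests feeding bank $i$. Within $[0,T]$, a pool $a$ of bank $i$ is therefore congested until $\xi_a-O(1)$ and empty after $\xi_a+O(1)$. By (E2), bank $i$ has norm $O(1)$ at time $T$. This gives $C_0$.

Delete a neighborhood of bounded length around $0$ and around each $\xi_a$. A bounded number of subintervals of $[0,T]$ remain. On each, the test $(i,I_\xi(\tau))$ holds and all other tests of bank $i$ are refuted. By (8), every pool $a$ of bank $i+1$ satisfies

$$\Delta\sum_{\tau<T}\big|d_a(\tau)-h_a(I_\xi(\tau))\big|=O(1).$$

Since $h_a\ge0$ and $T=R-O(1)$, the conclusion follows from (9). ∎

Call a state *aligned* if all banks other than $0$ have norm at most $C_0$. Starting from an aligned state with $X^0=\xi$, apply Lemma 6 to banks $0,\dots,M-1$ in turn. This is possible as long as each has norm at least $K(C_0)$ at its turn. Bank $i$ then holds $f_{i-1}\circ\dots\circ f_0(\xi)+O(1)$ at its turn.

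We call this a *round*. For some constant $C_1$, a round lasts at most $C_1\|\xi\|$ and ends in an aligned state with

$$\|X^0-\Phi(\xi)\|\le C_1. \tag{10}$$

We take $C_0$ and $C_1$ larger than two plus twice the maximum speed of any storage backlog $x_a$.

**Proposition 2.** With the enable input held high, there are constants $R_1,c_0>0$, independent of $P$ and $\Delta$, such that the following hold.

(a) Every bounded trajectory has $\|X\|\le R_1$ at arbitrarily late times. If $P=P^{(e)}$ with $e\in H$, every trajectory does.

(b) Let $P=P^{(e)}$ with $e\notin H$. If the initial state is aligned, $\|X^0-sV\|\le C_1$, and $s$ is large enough, then $\|X(\tau)\|\ge c_0(s+\tau)$ for all $\tau$.

*Proof.* (a) Suppose $\|X\|>R_1$ from some time on. Let bank $i$ have the largest norm $R$ at that time. By (E1) and (E2), after a further time $R-O(1)$, all banks other than $i,i+1$ have norm at most a constant $c$.

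If bank $i$ now has norm at least $K(c)$, apply Lemma 6 to it. Otherwise apply the lemma to bank $i+1$, with $\max\{c,K(c)\}$ in place of $c$. This is allowed if $R_1$ is large. In either case only one bank then exceeds $C_0$, and its norm exceeds $R_1$. So the lemma can be applied indefinitely, and the trajectory performs infinitely many rounds.

Take $R_1>(2\Gamma+1)C_1$. By (10) and Lemma 5(a), the trajectory is unbounded. If $P=P^{(e)}$ with $e\in H$, this contradicts Lemma 5(b).

(b) Let $\xi_n$ be bank $0$ at the start of round $n$. Inductively, Lemma 5(c) gives $\|\Phi(\xi_n)\|=\Gamma\|\xi_n\|$. The layers are Lipschitz and vanish at zero, so each intermediate vector has norm at least $\|\xi_n\|/C$. For large $s$ the round can therefore be completed, and $\|\xi_{n+1}\|\ge2\|\xi_n\|$. Round $n$ ends by time $2C_1\|\xi_n\|$.

Consider a moment $w$ time units before the end of one application of Lemma 6 in this round. By (E1), the draining bank has norm at least $w-C$. The receiving bank has norm at least $\|\xi_n\|/C-Cw$. Hence $\|X\|$ is at least a fixed positive multiple of $\|\xi_n\|$ throughout the round, which proves the bound. ∎

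## VI. No Exact Computable Guardrail Above Spillover One

### A. A Latch That Detects Small Backlog

The ring alone may have spurious equilibria or small oscillations. We remove them by switching it off permanently once its backlog is small.

Fix a rational $\kappa\in(0,\min\{1,c_0\}]$. For each storage pool $a$, add a *mirror* with recursion

$$\hat x_a^+=\big[\hat x_a+\Delta\big(\nu_ad_a-\kappa+\kappa\phi(\hat x_a/\theta)\big)\big]_+,$$

where $\theta\ge1$ is chosen below. In (4), this pool has normalized backlog $\hat x_a/\kappa$ and threshold $\vartheta=\theta/\kappa$. We give it mass $\kappa$. It then draws the same background load as $a$, using the spare mass reserved above.

By comparison with (7), $[\hat x_a-x_a]_+$ never increases, and it falls at a fixed positive rate while it exceeds one. Together with (9), this gives

$$\hat x_a\le x_a+1\quad\text{eventually}, \tag{11}$$

$$\hat x_a(\tau)\ge x_a(\tau)-1-\kappa\tau-[x_a(0)-\hat x_a(0)]_+ . \tag{12}$$

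Put $x_\eta:=\phi(1/2+\eta)$ and $\eta':=\phi(x_\eta+\eta/2)-1/2$. Since $|\phi'|<2$ on $(0,1)$, we have $0<\eta'<\eta$. Attach a chain to each mirror, and add five gates.

| Gate | Inputs | Gain |
|---|---|---|
| $G_1$ | ends of all mirror chains | $g$ |
| $G_2$ | $G_1,G_3$ | $g$ |
| $G_3$ | $G_2$ | $g$ |
| $G_4$ | $G_3$ | $1$ |
| $G_5$ | $G_4$ | $2/\eta'$ |

Gate $G_5$ is the enable input of the ring.

Give $G_5$ and then $G_4$ the masses required by (5). Give $G_2$ and $G_3$ a common mass $\bar m$ with $(\beta-g)\bar m\ge m_{G_4}$. Assign masses to $G_1$ and the mirror chains backward, with a common chain length $N$ large enough to be driven by mass $\kappa$. Now (5) holds everywhere.

Let $\tau_*:=(N+3)\tau_0$, and let $C_2$ bound the speeds of the mirrors. Neither depends on $\theta$. Choose a rational $\theta\geq1$ with

$$2R_1+1+C_2\tau_*\le\frac{\eta\theta}{4g}. \tag{13}$$

This completes the platform. Define the set

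$$\mathcal W:=\{g(1-u_{G_2})\le\eta,\ \ u_{G_3}\le\tfrac12+\eta\}.$$

**Lemma 7.** For each $P\in[4/3,2]$ there is an operating point $Q^*$ such that the following hold.

(a) Every trajectory that enters $\mathcal W$ converges to $Q^*$. The set $\mathcal W$ is a neighborhood of $Q^*$ in the state space, and $\varepsilon_i(Q^*)\ge m_i/2$ for all $i$.

(b) On a trajectory that never enters $\mathcal W$, eventually $G_5$ stays high and $\|X\|$ stays above $R_1$.

*Proof.* (a) In $\mathcal W$, gate $G_2$ has a low input, so its backlog decreases to zero. Gate $G_3$ has headroom at most $1/2+\eta$, so it stays low. Thus $\mathcal W$ is invariant, and $G_2$ is eventually high. By Lemma 3, the outputs of $G_3,G_4,G_5$ tend to $1/2,1,1/2$.

The enable input is therefore eventually low, and every $v_{i,I}$ tends to zero. All storage pools and mirrors empty in finite time, as does pool $0$. The remaining gates form an acyclic network with convergent inputs, so they converge by Lemma 3. The limit $Q^*$ does not depend on the trajectory, and it is fixed by continuity.

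Both inequalities defining $\mathcal W$ are strict at $Q^*$. Every pool $i\ne0$ has $u_i\ge1/2$ there, so (2) gives $\varepsilon_i\ge m_i/2$. Also $\varepsilon_0=m_0(1-u_0)\ge m_0/2$.

(b) Let $x$ be the backlog of $G_3$. If $x<x_\eta$, then $x^+\le\psi(x_\eta)-\Delta/2\le x_\eta+\eta/2$. If $x\ge x_\eta$, the headroom exceeds $1/2+\eta$, because the state is outside $\mathcal W$. Then $x$ does not increase, and it falls at a fixed positive rate while above $x_\eta+\eta/2$.

Thus eventually $u_{G_3}\ge1/2+\eta'$. By Lemma 3, eventually $u_{G_4}\le1-\eta'/2$. The headroom of $G_5$ is then at least $3/2$, so it becomes and stays high.

Suppose $\|X\|\le R_1$ at a time when (11) holds and all gates are in $[0,1]$. By (13), all mirror outputs remain at least $1-\eta/(2g)$ for time $\tau_*$. By (G2), the first inverter of each mirror chain becomes low. The chain ends then become high, $G_1$ becomes low, $G_2$ becomes high, and $G_3$ becomes low. The trajectory enters $\mathcal W$, a contradiction. ∎

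### B. Undecidability of Drainability and Global Convergence

We now combine the ring with the latch.

**Theorem 2 (Limit of computable guardrails).** For every $\beta>1$ there is a platform with spillover bound $\beta$, rational data, and one free price $P\in[4/3,2]$, such that the following hold for every $\Delta\in(0,1/2]$.

(a) At every $P$, Assumption 1 and the guardrail of Definition 2 hold, with slack bounded away from zero uniformly in $P$. The operating point is unique. It attracts a neighborhood of itself and every bounded trajectory.

(b) If $P=2-8/(4^e+6)$ with $e\in H$, every trajectory converges to the operating point.

(c) If $P=2-8/(4^e+6)$ with $e\ge2$ and $e\notin H$, then $\liminf_{t\to\infty}\|Q(t)\|/t>0$ for a nonempty open set of initial states.

*Proof.* Apply Lemma 2 to the network constructed above. Suppose a trajectory never enters $\mathcal W$. By Lemma 7(b), it eventually follows the ring dynamics with the enable input high and $\|X\|>R_1$. Proposition 2(a) excludes this for bounded trajectories, and for all trajectories in case (b). Lemma 7(a) now gives (a) and (b). Uniqueness follows because any operating point is a bounded trajectory.

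For (c), take $s$ large and consider an initial state with these properties:

- It is aligned, with $\|X^0-sV\|\le C_1$ and $\hat x_a\ge x_a-C_1$ for all $a$.
- All gates are in $[0,1]$. Gates $G_1,G_3,G_5$ are high, and $G_2,G_4$ are low.
- The mirror chain of the first pool of bank $0$ alternates between high and low, starting with high.

Run the dynamics with the enable input artificially held high. By Proposition 2(b), (12), and $\kappa\le c_0$, at every time some mirror is at least $c_0s-1-C_1$. For large $s$ this exceeds $\theta+C_2\tau_*$. At any time $\tau\ge\tau_*$, that mirror has been low for the preceding $\tau_*$ time units, so $G_1$ is high. Before $\tau_*$, the initialized chain keeps its values and holds $G_1$ high.

By (G1) and (G2), gates $G_2,\dots,G_5$ keep their initial values forever. In particular $G_5$ stays high, so this is a true trajectory of the platform. It grows linearly by Proposition 2(b).

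To obtain an open set, set $X^0=sV$, empty the other banks, and put $\hat x_a=x_a$. Put the gates required to be high at $0$ and all other gates at $1/3$. The gates required to be high have headroom strictly above one. Hence, from any sufficiently close state, they are exactly empty after one epoch. The other listed properties also hold at that epoch, by continuity and the choice of $C_0$ and $C_1$. ∎

**Corollary 1.** On the platform of Theorem 2, with $\Delta=1/2$:

(a) No algorithm decides drainability, or global convergence, from the rational price $P$. Any terminating procedure that accepts only drainable prices rejects infinitely many drainable prices.

(b) Along the increasing sequence $P^{(e)}$, drainability is gained and lost infinitely often.

(c) No computable function $B(e,n)$ satisfies $\sup_t\|Q(t)\|\le B(e,n)$ whenever $P^{(e)}$ is drainable and $\|Q(0)\|\le n$.

*Proof.* A procedure that errs on only finitely many $P^{(e)}$ would, after a finite correction, decide $H$. This proves (a). Both $H$ and its complement are infinite, which proves (b).

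Given $B$ as in (c), enumerate rational initial states and times, and look for a violation of the bound. By Theorem 2, one is found exactly when $e\notin H$. Running $\mathcal U$ in parallel would then decide $H$. ∎

Parts (b) and (c) show that neither the threshold form of the safe-price map nor the explicit invariant region of [1] has a counterpart covering all drainable prices.

## VII. Conclusion and Future Work

For fixed prices and capacities, under the step-size condition of [1], an exact computable drainability guardrail exists for all platforms with spillover bound $\beta$ if and only if $\beta\le1$. Above that value, one price suffices to make drainability undecidable, even when the operating point is unique, locally attracting, and has positive slack.

The platform we construct is large and uses exact rational parameters. It does not rule out conservative guardrails, exact tests for small networks, or stabilization by feedback. It remains open how few pools suffice for undecidability, and whether the same threshold holds with stochastic arrivals.
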